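# Optimal leading-order contraction bounds for two-step and block Gauss-Seidel methods on coherent least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much one Gauss-Seidel iteration on $s$ columns can be guaranteed to reduce the squared $A^TA$-norm error of a full-rank least squares problem whose columns have pairwise correlations of modulus at least $\delta$. To first order in $\sigma=\lambda_{\min}(A^TA)/\|A\|_F^2$, the best worst-case factor over all rules for choosing two columns is $1-2\sigma/(1-\delta)$, and a greedy two-step method attains it. We find the optimal coefficient for every block size, both for arbitrary rules, where it depends on the parity of $s$, and for fixed sampling distributions. For explicit, sufficiently ill-conditioned matrices and a suitable initial guess, no sequence of exact block steps, however long, improves the convergence exponent by more than a factor that tends to 4.

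**Keywords:** linear least squares problem; Gauss-Seidel; two-step method; coherence; greedy selection; lower bound

## 1. Introduction

Consider the linear least squares problem

$$\min_{x\in\mathbb R^n}\|b-Ax\|_2^2, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ has full column rank, and let $x_*=A^\dagger b$. A Gauss-Seidel method with block size $s$ chooses a set $S_k$ of at most $s$ indices and minimizes over the corresponding unknowns:

$$x_{k+1}=x_k+I_{S_k}A_{S_k}^\dagger(b-Ax_k),\qquad k=0,1,2,\dots \tag{1.2}$$

Here $A_S$ and $I_S$ consist of the columns of $A$ and $I$ indexed by $S$. Put $\sigma=\lambda_{\min}(A^TA)/\|A\|_F^2$. Leventhal and Lewis [1] proved the convergence factor $1-\sigma$ for the randomized method with $s=1$.

Following the two-subspace Kaczmarz methods [2, 3], Liao, Lu and Yin [4] introduced the two-step randomized Gauss-Seidel (TRGS) method, which is (1.2) with two random columns. It is designed for coherent matrices, in which any two columns have correlation of modulus at least some $\delta\in[0,1)$. We ask how far its convergence bound can be improved if the columns may be chosen in any way.

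Fix $s$ and $\delta$. We say that a selection rule has *coefficient* $c$ if

$$E_k\|x_{k+1}-x_*\|_{A^TA}^2\le\big(1-c\sigma+o(\sigma)\big)\|x_k-x_*\|_{A^TA}^2\qquad(\sigma\to0), \tag{1.3}$$

uniformly over all $x_k$ and all such matrices with $n>s$ columns.

For equal column norms and large $n$, the bound of [4] gives a coefficient below $2.1$. Oblique and greedy methods for coherent systems are studied in [5–7]. The sharpest bound in terms of $\delta$ that we know among them is due to Su, Han, Zeng and Xie [7, Theorem 2.4]. Applied to $A^Ty=A^Tb$, it gives $1/(1-\delta^2)$ for each newly selected column, hence $2/(1-\delta^2)$ for two. For larger blocks, see [8] on volume sampling, [9] on general fixed distributions and [10] on greedy rules. The closest lower bounds that we know concern particular rules: steepest coordinate descent [11] and fixed partitions [12].

Define

$$\beta_s=\frac{\delta}{1+(s-1)\delta},\qquad c_s=\frac{s-(s\bmod 2)\,\beta_s}{1-\delta},\qquad \bar c_s=\frac{s-s\beta_s}{1-\delta}. \tag{1.4}$$

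For every $s\ge2$, we prove that the largest coefficient of any selection rule is exactly $c_s$. The largest coefficient of a rule that samples from a fixed distribution, which may depend on $A$, is exactly $\bar c_s$.

For two columns the optimum is $c_2=2/(1-\delta)$, and a simple greedy rule attains it. This exceeds the coefficient of [7], and that of every fixed distribution, by at least the factor $1+\delta$.

Since (1.3) concerns one iteration, we also give a lower bound for runs of any length. It shows that, to leading order, the worst-case long-run exponent of the best rule lies between $c_s\sigma$ and $4c_s\sigma$, even with unlimited look-ahead.

Section 2 fixes the notation and analyzes the greedy two-step method. Section 3 treats all block sizes and gives the lower bounds. Section 4 contains examples and Section 5 concludes. The long-run bound is proved in the appendix.

## 2. The greedy two-step Gauss-Seidel method

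We write $\|\cdot\|$ for the Euclidean norm, $A_i$ for the $i$th column of $A$, and $a_i=A_i/\|A_i\|$. The vectors $e_i$ are the coordinate vectors, and $E_k$ is expectation conditional on the first $k$ iterations. Throughout, $A$ has full column rank, $n\ge2$, and

$$\delta\le|a_i^Ta_j|\le\Delta<1\qquad(i\ne j). \tag{2.1}$$

Let $P_S$ be the orthogonal projection onto $V_S=\mathcal R(A_S)$, and put $u_k=A(x_k-x_*)$. By the normal equations, $A^T(b-Ax_k)=-A^Tu_k$. Hence (1.2) becomes

$$u_{k+1}=u_k-P_{S_k}u_k,\qquad \|u_{k+1}\|^2=\|u_k\|^2-\|P_{S_k}u_k\|^2,$$

where $\|u_k\|=\|x_k-x_*\|_{A^TA}$. We recall the following result for comparison.

**Lemma 1** ([4, Theorem 2]). *The TRGS method satisfies*

$$E_k\|u_{k+1}\|^2\le\Big[\Big(1-\frac{\lambda_{\min}(A^TA)}{\tau_{\max}}\Big)(1-\sigma)-\gamma\sigma\frac{\tau_{\min}}{\tau_{\max}}\Big]\|u_k\|^2,$$

*where $\tau_{\max}$ and $\tau_{\min}$ are the extreme values of $\|A\|_F^2-\|A_i\|^2$, and $\gamma=\min_{t\in\{\delta,\Delta\}}t^2(1-t)/(1+t)$.*

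Algorithm 1 keeps the update of TRGS and changes only the choice of the pair. The choice consists of two steps of orthogonal matching pursuit [13]. Our contribution is its analysis.

**Algorithm 1** Greedy two-step Gauss-Seidel method

**Input:** $A$, $b$, $x_0$. **Output:** an approximate solution of (1.1).

1. **for** $k=0,1,\dots$ until a stopping criterion holds **do**
2. Set $r_k=b-Ax_k$ and choose $i_k$ maximizing $|a_i^Tr_k|$.
3. Set $r_k'=r_k-(a_{i_k}^Tr_k)a_{i_k}$ and choose $j_k\ne i_k$ maximizing $|a_j^Tr_k'|$.
4. Apply (1.2) with $S_k=\{i_k,j_k\}$.
5. **end for**

**Theorem 1.** *Let $A$ have full column rank and satisfy (2.1). For every $b$ and $x_0$, Algorithm 1 satisfies*

$$\|u_{k+1}\|^2\le\Big(1+\frac{2\sigma}{1-\delta}\Big)^{-1}\|u_k\|^2.$$

*Proof.* Write $u=u_k$ and $i=i_k$, and assume $\|u\|=1$. Change the signs of the columns so that $\rho=a_i^Tu>0$ and $g_j=a_i^Ta_j\ge\delta$ for all $j$. Put $u'=u-\rho a_i$ and $\rho'=\max_j|a_j^Tu'|$. The iteration decreases the squared error by

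$$\mu=\rho^2+\frac{\rho'^2}{1-g_{j_k}^2}\ge\rho^2+\frac{\rho'^2}{1-\delta^2}.$$

Let $B=\frac12\big((1-\delta)\rho+\rho'\big)$. The Cauchy-Schwarz inequality gives

$$B^2\le\tfrac14\big((1-\delta)^2+1-\delta^2\big)\mu=\tfrac12(1-\delta)\mu. \tag{2.2}$$

We claim that some vector $y=u-ta_i$ satisfies $|a_j^Ty|\le B$ for all $j$. If $\rho'\ge(1+\delta)\rho$, then $\rho\le B$ and we take $t=0$. If $\rho'\le(1-\delta)\rho$, then $\rho'\le B$ and we take $t=\rho$. Otherwise $\delta>0$, and we take

$$t=\frac{(1+\delta)\rho-\rho'}{2\delta}\in(0,\rho).$$

For every $j$ we then have

$$a_j^Ty=a_j^Tu-tg_j\le\rho-t\delta=B$$

and

$$a_j^Ty=a_j^Tu'+(\rho-t)g_j\ge-\rho'+(\rho-t)\delta=-B.$$

This proves the claim.

Since $y\in\mathcal R(A)$, we have $\lambda_{\min}(A^TA)\|y\|^2\le\|A^Ty\|^2\le\|A\|_F^2B^2$. Also $\|y\|^2\ge1-\rho^2\ge1-\mu$. With (2.2), this gives $\sigma(1-\mu)\le\frac12(1-\delta)\mu$, which is the assertion. ∎

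## 3. Block Gauss-Seidel methods with arbitrary column selection

Repeating Algorithm 1 gives the coefficient $c_s$ for even $s$. For odd $s$ we approximate the error by a random combination of $s$ columns. This is Maurey's empirical method [14], except that the columns are drawn in negatively correlated pairs. Lemmas 2 and 3 provide the construction.

**Lemma 2.** *Let $\nu$ be a positive probability vector and $C$ a symmetric matrix. Suppose that for each $i$ there are numbers $\chi_j\in[0,2]$ with $\sum_j\nu_j\chi_j=1$ and $\sum_j\nu_j\chi_jC_{ij}\le0$. Then there is a random pair $(I,J)$, with both marginals equal to $\nu$, such that $EC_{IJ}\le0$.*

*Proof.* By linear programming duality and the symmetry of $C$, the least possible value of $EC_{IJ}$ is the maximum of $2\sum_j\nu_j\psi_j$ subject to $\psi_i+\psi_j\le C_{ij}$ for all $i,j$. Given a feasible $\psi$, choose $i$ with $\psi_i$ maximal and take the corresponding $\chi$. Then

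$$2\sum_j\nu_j\psi_j\le\sum_j\nu_j\chi_j(C_{ij}-\psi_i)+\sum_j\nu_j(2-\chi_j)\psi_i=\sum_j\nu_j\chi_jC_{ij}\le0.\qquad∎$$

**Lemma 3.** *Let $s=2l+1\ge3$. Let $h_i$ be finitely many unit vectors with $|h_i^Th_j|\ge\delta$, and suppose that $\sum_i\nu_ih_i=0$ for a positive probability vector $\nu$. Then there is a random vector $\xi$ with at most $s$ nonzero entries such that*

$$E\xi=\nu,\qquad E\Big\|\sum_i\xi_ih_i\Big\|^2\le\frac1{c_s}.$$

*Proof.* Put $\beta=\beta_s$, $g_{ij}=h_i^Th_j$, $w_i=(\sum_j\nu_jg_{ij}^2)^{1/2}$ and $w=\sum_i\nu_iw_i$. Then $w_i>0$ and $w_i\ge\sum_j\nu_j|g_{ij}|\ge\delta$.

(i) *A negatively correlated pair.* Fix $i$, and let $\bar g$ be a $\nu$-median of the numbers $g_{ij}$, chosen among these numbers. Thus $|\bar g|\ge\delta$. Set $\chi_j=2$ if $g_{ij}<\bar g$ and $\chi_j=0$ if $g_{ij}>\bar g$. Choose the remaining values in $[0,2]$ so that $\sum_j\nu_j\chi_j=1$. Since $\sum_j\nu_jg_{ij}=0$,

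$$\sum_j\nu_j\chi_jg_{ij}=\sum_j\nu_j(\chi_j-1)(g_{ij}-\bar g)=-\sum_j\nu_j|g_{ij}-\bar g|\le-|\bar g|\le-\delta.$$

Also $\sum_j\nu_j\chi_j(|g_{ij}|-\delta)\le2(w_i-\delta)$. So Lemma 2 applies to

$$C_{ij}=g_{ij}+\delta+\beta^2(|g_{ij}|-\delta)-2\beta^2(w_i+w_j-2\delta).$$

It gives a pair $(I,J)$ with marginals $\nu$ and

$$E\big(g_{IJ}+\beta^2|g_{IJ}|\big)\le-\delta+\beta^2\delta+4\beta^2(w-\delta). \tag{3.1}$$

(ii) *The random vector.* Let $(I_1,I_2),\dots,(I_{2l-1},I_{2l})$ be independent copies of $(I,J)$, and draw $I_0$ from $\nu$ independently. Put $\zeta_p=g_{I_0I_p}/w_{I_p}$ and

$$\xi=\frac1{s-\beta}\Big[(1-\beta)e_{I_0}+\sum_{p=1}^{2l}(1-\beta\zeta_p)e_{I_p}\Big].$$

Conditionally on $I_1,\dots,I_{2l}$, we have

$$Eh_{I_0}=0,\qquad E\zeta_p=0,\qquad E\zeta_p^2=1,\qquad E(\zeta_pg_{I_0I_p})=w_{I_p},$$

and hence $|E\zeta_p\zeta_{p'}|\le1$. In particular, the unconditional mean of $\xi$ is $\nu$.

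Write $(s-\beta)\sum_i\xi_ih_i=Y+Z$, where

$$Y=\sum_{p=1}^{2l}h_{I_p},\qquad Z=(1-\beta)h_{I_0}-\beta\sum_{p=1}^{2l}\zeta_ph_{I_p}.$$

Then $EY^TZ=0$ and $E\|Y\|^2=2l(1+Eg_{IJ})$. Indices from different pairs satisfy $E|g_{I_pI_{p'}}|\le w$, so

$$E\|Z\|^2\le(1-\beta)^2-4l\beta(1-\beta)w+2l\beta^2\big(1+E|g_{IJ}|+(2l-2)w\big).$$

Add these two expressions and use (3.1). In the resulting bound, the coefficient of $w$ is $-4l\beta(1-(l+2)\beta)$. This is nonpositive, because $\beta\le1/s$ and $l+2\le s$. We may therefore replace $w$ by $\delta$:

$$E\|Y+Z\|^2\le2l(1-\delta+\beta^2\delta)+(1-\beta)^2+2l\beta^2-2l\beta\delta(2-2l\beta).$$

Since $2l\beta\delta=\delta-\beta$, the right side equals $(1-\delta)(s-\beta)$. Division by $(s-\beta)^2$ completes the proof. ∎

For fixed distributions we use a formula of Rodomanov and Kropotov. Let $\pi_j$ be the $j$th elementary symmetric polynomial of the eigenvalues $\lambda_1,\dots,\lambda_n$ of $A^TA$. Let $\pi_j^{(i)}$ be the same polynomial with $\lambda_i$ omitted.

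**Lemma 4** ([8, Lemmas 3.2 and 3.3]). *Under volume sampling, in which a set $S$ of size $s$ has probability proportional to $\det(A_S^TA_S)$, the eigenvalues of $EP_S$ on $\mathcal R(A)$ are $\lambda_i\pi_{s-1}^{(i)}/\pi_s$, $i=1,\dots,n$.*

**Theorem 2.** *Let $A$ have full column rank and satisfy (2.1), and let $2\le s<n$.*

*(a) If $S_k$ maximizes $\|P_Su_k\|$ over $|S|\le s$, then*

$$\|u_{k+1}\|^2\le\Big(1-\frac{c_s\sigma}{1+2c_s\sigma}\Big)\|u_k\|^2.$$

*(b) If $S_k$ is drawn by volume sampling, then $E_k\|u_{k+1}\|^2\le(1+\bar c_s\sigma)^{-1}\|u_k\|^2$.*

*Proof.* (a) If $s$ is even, take the union of the pairs chosen in $s/2$ iterations of Algorithm 1. By Theorem 1, minimization over this set gives a factor at most $(1+2\sigma/(1-\delta))^{-s/2}\le(1+c_s\sigma)^{-1}$, which suffices.

Let $s$ be odd. Assume that $u=u_k$ has norm 1, and put $\mu=\max_{|S|\le s}\|P_Su\|^2$. We may suppose $\mu<1$. After changing signs and omitting zero terms, write $u=\sum_i\alpha_ia_i$ with $\alpha_i>0$. Then

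$$\sum_i\alpha_i\le\|A\|_F\|x_k-x_*\|\le\sigma^{-1/2}.$$

Project the columns onto $u^\perp$ and write $a_i-(a_i^Tu)u=\ell_ih_i$, where $\|h_i\|=1$ and $\sqrt{1-\mu}\le\ell_i\le1$. Put $L=\sum_i\alpha_i\ell_i\le\sigma^{-1/2}$ and $\nu_i=\alpha_i\ell_i/L$. Then $\sum_i\nu_ih_i=0$. Moreover,

$$(1-\mu)\|h_i\pm h_j\|^2\le\ell_i\ell_j\|h_i\pm h_j\|^2\le\|\ell_ih_i\pm\ell_jh_j\|^2\le\|a_i\pm a_j\|^2.$$

Hence $|h_i^Th_j|\ge\hat\delta$, where $\hat\delta=\max\{0,1-(1-\delta)/(1-\mu)\}\le\delta$. Let $\hat c_s$ be $c_s$ evaluated at $\hat\delta$. Since $\beta_s$ increases with $\delta$, we have $\hat c_s\ge(1-\mu)c_s$.

Take $\xi$ from Lemma 3, applied with $\hat\delta$, and put $y=L\sum_i\xi_ia_i/\ell_i$. Then $Ey=u$, and the component of $y$ orthogonal to $u$ is $y_\perp=L\sum_i\xi_ih_i$. As $y$ is a combination of at most $s$ columns, $(u^Ty)^2\le\mu\|y\|^2$. Therefore

$$1-\mu\le(1-\mu)E(u^Ty)^2\le\mu E\|y_\perp\|^2\le\frac{\mu}{\hat c_s\sigma}.$$

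This gives $\mu\ge(1-\mu)^2c_s\sigma\ge(1-2\mu)c_s\sigma$, which proves (a).

(b) Scale $A$ so that $\sum_i\lambda_i=1$. Then $\lambda_i\ge\sigma$, and (2.1) gives

$$\sum_i\lambda_i^2=\sum_{i,j}(A_i^TA_j)^2\ge\delta^2.$$

We use $\pi_j=\pi_j^{(i)}+\lambda_i\pi_{j-1}^{(i)}$ and Newton's inequality $(\pi_{s-1}^{(i)})^2\ge\pi_s^{(i)}\pi_{s-2}^{(i)}$. They show that each eigenvalue $\mu_i$ in Lemma 4 satisfies

$$\frac1{1-\mu_i}=1+\lambda_i\frac{\pi_{s-1}^{(i)}}{\pi_s^{(i)}}\ge1+\sigma\frac{\pi_{s-1}}{\pi_s}.$$

It remains to prove $\pi_{s-1}/\pi_s\ge\bar c_s$.

Let $f(t)=\prod_i(1+\lambda_it)$ and $q_j=f^{(j)}(0)/f^{(j-1)}(0)=j\pi_j/\pi_{j-1}$. For $j<s$, Rolle's theorem shows that $f^{(j-1)}$ is a constant multiple of $\prod_i(1+q_j\kappa_it)$, where $\kappa_i>0$ and $\sum_i\kappa_i=1$. Put $\omega_j=(\sum_i\kappa_i^2)^{1/2}<1$. Comparing the coefficients of $t^2$ gives $q_{j+1}=q_j(1-\omega_j^2)$. For $j\le s-2$, the coefficients of $t^3$ give

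$$(1-\omega_j^2)^2(1-\omega_{j+1}^2)=1-3\omega_j^2+2\sum_i\kappa_i^3\le(1-\omega_j)^2(1+2\omega_j),$$

where we used $\sum_i\kappa_i^3\le\omega_j^3$. This step is a form of the higher-order Turán inequality [15]. It yields $\omega_{j+1}\ge\omega_j/(1+\omega_j)$. Since $\omega_1\ge\delta$, induction gives $\omega_j\ge\beta_j$. As $q_1=1$,

$$q_s\le\prod_{j=1}^{s-1}(1-\beta_j^2)=\prod_{j=1}^{s-1}\frac{(1+(j-2)\delta)(1+j\delta)}{(1+(j-1)\delta)^2}=\frac{1-\delta}{1-\beta_s}.$$

Thus $\pi_{s-1}/\pi_s=s/q_s\ge\bar c_s$. ∎

We now construct the matrices for the lower bounds. Let $n\ge4$ be even and $0<\lambda\le1-\delta$. Let $\mathbf 1$ be the all-ones vector, and let $v=n^{-1/2}(1,\dots,1,-1,\dots,-1)^T$ have $n/2$ entries of each sign. Denote by $A(n,\delta,\lambda)$ any matrix with Gram matrix

$$G=(1-\delta)(I-vv^T)+\lambda vv^T+\Big(\delta+\frac{1-\delta-\lambda}{n}\Big)\mathbf 1\mathbf 1^T. \tag{3.2}$$

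Its columns have norm 1. Two columns in the same half have correlation $\delta$, and two in different halves have correlation $\Delta=\delta+2(1-\delta-\lambda)/n$. The least eigenvalue of $G$ is $\lambda$, with eigenvector $v$, so $\sigma=\lambda/n$. For $1\le s<n$, put

$$\theta_s=\frac{n}{n-s}\,c_s\sigma.$$

**Theorem 3.** *Let $A=A(n,\delta,\lambda)$ and $1\le s<n$.*

*(a) Let $x_0=x_*+v$. Every $x$ that differs from $x_0$ in at most $s$ entries satisfies*

$$\|x-x_*\|_{A^TA}^2\ge(1-\theta_s)\|x_0-x_*\|_{A^TA}^2.$$

*(b) Let $\lambda=1-\delta$. For every distribution on sets of size at most $s$, there is an $x_0\ne x_*$ such that*

$$E\|u_1\|^2\ge\Big(1-\frac n{n-1}\,\bar c_s\sigma\Big)\|u_0\|^2.$$

*Proof.* Enlarging a set can only decrease the error, so we take $|S|=s$. Let $H=(1-\delta)I+\delta\mathbf 1\mathbf 1^T$. Its principal submatrices of order $s$ have inverse $(I-\beta_s\mathbf 1\mathbf 1^T)/(1-\delta)$.

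(a) Let $y$ be supported on $S$. The square of a sum of $s$ signs is at least $s\bmod2$, so the Cauchy-Schwarz inequality gives

$$(v^Ty)^2\le(v_S^TH_{SS}^{-1}v_S)\,y^THy\le\frac{c_s}{n}\,y^THy.$$

Since $G\succeq H-(1-\delta)vv^T$ and $(1-\delta)c_s\le s$, it follows that $y^TGy\ge(n-s)(v^Ty)^2/c_s$. The unit vector $z=Av/\sqrt\lambda$ satisfies $z^TAy=\sqrt\lambda\,v^Ty$. Hence

$$\|P_Sz\|^2=\max_y\frac{\lambda(v^Ty)^2}{y^TGy}\le\theta_s. \tag{3.3}$$

As $u_0$ is a multiple of $z$, this proves (a).

(b) Here $G=H$. For $z_1=A\mathbf 1/\|A\mathbf 1\|$, the inverse above gives

$$\|P_Sz_1\|^2=\frac{1+(n-1)\delta}{n}\cdot\frac{s}{1+(s-1)\delta}\ge s\beta_s.$$

So the compression of $EP_S$ to $\mathcal R(A)\cap z_1^\perp$ has trace at most $s-s\beta_s=n\bar c_s\sigma$. This space has dimension $n-1$. It therefore contains a unit vector $u_0$ with $E\|P_Su_0\|^2\le n\bar c_s\sigma/(n-1)$. ∎

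**Corollary 1.** *For every $s\ge2$ and $\delta\in[0,1)$, the largest coefficient in (1.3) is $c_s$ among all selection rules, and $\bar c_s$ among rules that sample from a fixed distribution depending on $A$.*

*Proof.* Theorem 2 attains both values. Theorem 3, with $\lambda=1-\delta$ and $n\to\infty$, excludes larger ones. ∎

The next result covers runs of any length. It holds for every sequence of blocks, including sequences chosen with knowledge of $x_*$.

**Theorem 4.** *Fix $\delta\in[0,1)$, an even $n\ge4$, $1\le s<n$ and $\eta\in(0,1)$. For all sufficiently small $\lambda>0$, the following holds with $A=A(n,\delta,\lambda)$ and $x_0=x_*+v$. For every sequence of sets with $|S_k|\le s$, the iteration (1.2) satisfies*

$$\|u_k\|^2\ge(1-\eta)\,e^{-(4+\eta)\theta_sk}\,\|u_0\|^2\qquad\text{for all }k\ge0.$$

*Proof.* See the appendix. ∎

**Remark 1.** The matrices used in Corollary 1 have unit columns and $\Delta=\delta$. Thus neither normalizing the columns nor assuming an upper bound on their correlations raises the coefficients. Also, $k$ two-column iterations change at most $2k$ entries, and $c_{2k}=kc_2$. By Theorem 3(a), averaging over any fixed number of iterations cannot improve $c_2$, whatever step sizes are used.

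**Remark 2.** These results concern progress per iteration. If $A^TA$ is stored and $A^Tr_k$ is updated, an iteration of Algorithm 1 costs $O(n)$ operations. Otherwise it needs products with $A^T$, which TRGS avoids. For odd $s$, the block in Theorem 2(a) can be found by exhaustive search, and we do not give a cheaper optimal rule.

## 4. Numerical examples

The values in this section are computed from closed formulas, not from simulations.

**Example 4.1.** Table 1 compares the coefficients for $\Delta=\delta$. The column $2+\gamma$ is what Lemma 1 gives for equal column norms and large $n$.

**Table 1.** Coefficients in (1.3).

| $\delta$ | $2+\gamma$ | $\bar c_2$ | $c_2$ | $\bar c_3$ | $c_3$ |
|---|---|---|---|---|---|
| 0.5 | 2.083 | 2.67 | 4 | 4.50 | 5.50 |
| 0.9 | 2.043 | 10.53 | 20 | 20.36 | 26.79 |
| 0.99 | 2.005 | 100.50 | 200 | 200.34 | 266.78 |

As $\delta\to1$, two greedily chosen columns guarantee as much, to leading order, as three columns drawn from the best fixed distribution.

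**Example 4.2.** Let $A^TA=(1-\delta)I+\delta\mathbf 1\mathbf 1^T$. This is the form of the normalized Gram matrices of the random test problems in [4] as $m\to\infty$. Theorem 1 gives the factor $n/(n+2)$ for every $\delta$. For $n=50$, it guarantees $\|u_k\|^2\le10^{-6}\|u_0\|^2$ after 353 iterations. At $\delta=0.99$, Lemma 1 needs about 34,100 iterations to give this guarantee in expectation.

**Example 4.3.** For $s=2$, the constant 4 in Theorem 4 is exact on the family (3.2). Let $n=2N$ and $\lambda<1-\delta$, and use the pairs $\{i,i+N\}$ cyclically. The vectors $d_i=a_i-a_{i+N}$ are orthogonal to every $a_j+a_{j+N}$. They satisfy $\|d_i\|^2=2(1-\Delta)$ and $d_i^Td_j=-2(\Delta-\delta)$ for $i\ne j$.

The error starts as a positive multiple of $\sum_id_i$ and remains a combination of the $d_i$. Each iteration replaces one coefficient by $h=(\Delta-\delta)/(1-\Delta)$ times the sum of the others. The successive new coefficients thus obey

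$$\xi_k=h(\xi_{k-1}+\dots+\xi_{k-N+1}).$$

By positivity, $\|u_k\|$ lies between two positive multiples of $r^k$, where $r>0$ solves $h\sum_{j=1}^{N-1}r^{-j}=1$. Since $1-h(N-1)=\lambda/(1-\Delta)$, expansion at $\lambda=0$ gives

$$r^2=1-\frac{8\lambda}{(n-2)(1-\delta)}+O(\lambda^2)=1-4\theta_2+O(\lambda^2).$$

## 5. Conclusions

For full-rank problems with coherence at least $\delta$, a better choice of the two columns raises the leading coefficient in the TRGS bound to $2/(1-\delta)$, and no choice raises it further in the worst case. Formula (1.4) gives the corresponding limits for every block size, with and without adaptivity. For the long-run exponent of the best rule, our worst-case bounds differ by a factor of 4, and we have not determined the exact constant.

## References

1. D. Leventhal, A. S. Lewis, Randomized methods for linear constraints: Convergence rates and conditioning, *Math. Oper. Res.*, **35** (2010), 641–654.
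2. D. Needell, R. Ward, Two-subspace projection method for coherent overdetermined systems, *J. Fourier Anal. Appl.*, **19** (2013), 256–269.
3. W. T. Wu, On two-subspace randomized extended Kaczmarz method for solving large linear least-squares problems, *Numer. Algor.*, **89** (2022), 1–31.
4. Y. Liao, T. Lu, F. Yin, A two-step randomized Gauss-Seidel method for solving large-scale linear least squares problems, *Electron. Res. Arch.*, **30** (2022), 755–779.
5. F. Wang, W. Li, W. Bao, Z. Lv, Gauss-Seidel method with oblique direction, arXiv:2106.00594.
6. F. Geng, L. X. Duan, G. F. Zhang, Greedy Kaczmarz algorithm using optimal intermediate projection technique for coherent linear systems, *Numer. Math. Theor. Meth. Appl.*, **15** (2022), 464–483.
7. Y. Su, D. Han, Y. Zeng, J. Xie, On greedy multi-step inertial randomized Kaczmarz method for solving linear systems, arXiv:2308.00467.
8. A. Rodomanov, D. Kropotov, A randomized coordinate descent method with volume sampling, *SIAM J. Optim.*, **30** (2020), 1878–1904; arXiv:1904.04587.
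9. D. Y. Xie, X. Yang, On randomized batch-sampling coordinate descent methods for solving linear least-squares problems, arXiv:2610.04685.
10. J. Nutini, I. Laradji, M. Schmidt, Let's make block coordinate descent converge faster: Faster greedy rules, message-passing, active-set complexity, and superlinear convergence, arXiv:1712.08859.
11. S. U. Stich, A. Raj, M. Jaggi, Approximate steepest coordinate descent, arXiv:1706.08427.
12. S. Tu, S. Venkataraman, A. C. Wilson, A. Gittens, M. I. Jordan, B. Recht, Breaking locality accelerates block Gauss-Seidel, arXiv:1701.03863.
13. Y. C. Pati, R. Rezaiifar, P. S. Krishnaprasad, Orthogonal matching pursuit: Recursive function approximation with applications to wavelet decomposition, in *Proc. 27th Asilomar Conference on Signals, Systems and Computers*, 1993, 40–44.
14. G. Pisier, Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981, exposé 5.
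15. D. K. Dimitrov, Higher order Turán inequalities, *Proc. Amer. Math. Soc.*, **126** (1998), 2033–2037.
16. R. Aharoni, P. Duchet, B. Wajnryb, Successive projections on hyperplanes, *J. Math. Anal. Appl.*, **103** (1984), 134–138.
17. J. Gao, Quantum union bounds for sequential projective measurements, *Phys. Rev. A*, **92** (2015), 052331.
18. R. O'Donnell, R. Venkateswaran, The quantum union bound made easy, in *Symposium on Simplicity in Algorithms*, SIAM, 2022.

## Appendix

*Proof of Theorem 4.* We show that no sequence of blocks can turn the error far from $z=Av/\sqrt\lambda$, so that (3.3) limits the progress at all times. Step (i) is a standard type of induction for products of projections; compare [16]. The constant 4 in step (iii) arises as in the union bound for projections [17, 18]. The constants $C_j$, $q$, $K$ and $C$ below depend only on $n$ and $\delta$.

(i) *Uniform contraction on a proper set of columns.* If $y$ is supported on a set $T$ with $|T|\le n-1$, then

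$$y^TGy\ge(1-\delta)\big(\|y\|^2-(v^Ty)^2\big)\ge\frac{1-\delta}{n}\|y\|^2.$$

Hence, for every $u$,

$$\|P_Tu\|\le\frac{n}{\sqrt{1-\delta}}\max_{i\in T}|a_i^Tu|. \tag{A1}$$

Suppose that a finite sequence of steps takes $u$ to $u'$, and that its blocks have union $T$ with $|T|\le j\le n-1$. Put $D=(\|u\|^2-\|u'\|^2)^{1/2}$. We claim that $\|P_Tu\|\le C_jD$, where

$$C_0=0,\qquad C_j=\frac{n(1+2C_{j-1})}{\sqrt{1-\delta}}.$$

The case $T=\emptyset$ is trivial. Otherwise, let $S$ be the block at which the union first becomes $T$. Let $T'\subsetneq T$ be the union of the earlier blocks, and let $u''$ be the vector just before this step. By induction, $\|P_{T'}u\|\le C_{j-1}D$.

The earlier steps change only the component in $V_{T'}$ and do not increase its norm. So $\|u-u''\|\le2C_{j-1}D$. Also $\|P_Su''\|\le D$. Therefore $|a_i^Tu|\le(1+2C_{j-1})D$ for all $i\in T'\cup S=T$, and (A1) proves the claim.

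Since $\|P_Tu'\|^2=\|P_Tu\|^2-D^2$, we obtain

$$\|P_Tu'\|\le q\|P_Tu\|,\qquad q=(1-C_{n-1}^{-2})^{1/2}<1. \tag{A2}$$

(ii) *The error stays close to the direction $z$.* Before each step with block $S$, insert steps on a chain of subsets of $S$ that starts with a singleton and grows by one index at a time. This does not change the result of the step on $S$.

Divide the refined sequence into consecutive runs, each ending as soon as the union of its blocks has $n-1$ indices. The first block of a run has at most $n-1$ indices, and each later block adds at most one. So the union never jumps to $n$ indices. A final run may never end.

For a given run, let $T$ be a set of $n-1$ indices containing its blocks. Let $z_T$ be the unit normal to $V_T$ in $\mathcal R(A)$ with $z^Tz_T>0$. By (3.3), for small $\lambda$,

$$\angle(z,z_T)\le\varphi:=\arcsin\sqrt{\theta_{n-1}}=O(\sqrt\lambda).$$

Put $q'=(1+q)/2$ and $K=(1+q')/(1-q')$. Take $\lambda$ so small that $(K+2)\varphi<\pi/2$ and $q\tan((K+1)\varphi)\le q'(K+1)\varphi$.

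Suppose that the run starts with $\angle(u,z)\le K\varphi$, as the first run does. Then $\angle(u,z_T)\le(K+1)\varphi$. During the run, the component along $z_T$ is constant and positive, and the norm of the component in $V_T$ does not increase. So the angle with $z$ stays at most $(K+2)\varphi$. If the run ends, (A2) shows that the final angle with $z$ is at most

$$\varphi+q\tan((K+1)\varphi)\le\big(1+q'(K+1)\big)\varphi=K\varphi.$$

By induction over the runs, $u_k\ne0$ and $\angle(u_k,z)\le(K+2)\varphi$ for all $k$. Thus

$$z^Tu_k\ge(1-C\lambda)\|u_k\|\qquad(k\ge0). \tag{A3}$$

(iii) *Progress over $M$ iterations.* Return to the original sequence. By (3.3) and the Cauchy-Schwarz inequality,

$$z^T(u_k-u_{k+M})\le\sqrt{\theta_s}\sum_{j=k}^{k+M-1}\|P_{S_j}u_j\|\le\sqrt{M\theta_s\big(\|u_k\|^2-\|u_{k+M}\|^2\big)}.$$

Write $\|u_{k+M}\|=(1-t)\|u_k\|$. By (A3), the left side is at least $(t-C\lambda)\|u_k\|$. Hence

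$$t-C\lambda\le\sqrt{2M\theta_st}\le M\theta_s+\frac t2,$$

that is, $t\le2M\theta_s+2C\lambda$.

The ratio $\theta_s/\lambda=c_s/(n-s)$ does not depend on $\lambda$. We can therefore fix $M$, independently of $\lambda$, so that $2C\lambda\le\eta M\theta_s/4$. Then $t\le(2+\eta/4)M\theta_s$. For all sufficiently small $\lambda$, it follows that

$$\frac{\|u_{k+M}\|^2}{\|u_k\|^2}\ge e^{-(4+\eta)M\theta_s}\ge1-\eta\qquad(k\ge0).$$

Since $\|u_k\|$ is nonincreasing,

$$\|u_k\|^2\ge e^{-(4+\eta)M\theta_s\lceil k/M\rceil}\|u_0\|^2\ge(1-\eta)\,e^{-(4+\eta)\theta_sk}\|u_0\|^2.\qquad∎$$
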